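\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\id}{\mathrm{id}}

\title{On Maximum Likelihood in Dissociated Network Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study maximum likelihood estimation, from one graph on $n$ nodes, over all exchangeable distributions under which disjoint node sets induce independent subgraphs. For almost every graph, the maximal likelihood is $(1+o(1))n^{-n}$ and every maximizer is close in total variation to the vertex bootstrap, apart from the edges between copies of the same node. Nevertheless, no maximizer extends to an infinite exchangeable graph. For matchings, the maximal likelihood can exceed that of every graphon by an exponential factor.
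\end{abstract}

\section{Introduction}

A graph sampled from a graphon is exchangeable. It is also dissociated, meaning that disjoint sets of nodes induce independent subgraphs. For infinite graphs these two properties characterize graphon models. For graphs on $n$ nodes they define a larger model $\D_n$, which was introduced by \cite{LRS18,LRS19} and which involves no latent variables.

\cite{LRS19} computed maximum likelihood estimates (MLEs) in $\D_4$ numerically. They found that the estimates lie on the boundary of the model and, trivial cases aside, do not extend to larger networks. They also observed that the dimension of $\D_n$ is asymptotic to that of the simplex of all exchangeable distributions. This leaves open a basic question: \emph{what is the dissociated MLE when the network is large?} The dimension count suggests that it might put most of its mass on the isomorphism class of the data, as the exchangeable MLE does.

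In this article we show that for typical data it does something quite different. Our contributions are as follows. (1) Suppose that each node of the observed graph $G$ can be recognized from a small random sample of the other nodes, as is the case for almost all graphs. Then every MLE has, up to a very small error, a latent variable representation: draw $n$ nodes of $G$ with replacement and copy their adjacencies (Theorem~\ref{thm:main}). This determines the maximal likelihood asymptotically, and it gives consistency of the estimated subgraph probabilities for every graphon bounded away from $0$ and $1$. (2) The representation is not exact: for almost all graphs, no MLE is the marginal of an infinite exchangeable graph (Theorem~\ref{thm:nonext}). (3) For some sparse graphs, the dissociated likelihood is exponentially larger than that of any graphon (Theorem~\ref{thm:matching}).

\medskip
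\noindent{\bf Related Work.} We know of no results on the dissociated MLE beyond the small examples of \cite{LRS18,LRS19}. The vertex bootstrap goes back to \cite{SB99} and was analyzed for graphons by \cite{GS22}.

Maximizing the likelihood over graphons is the inducibility problem of \cite{PG75}. For almost all graphs it was solved asymptotically by \cite{Yus19} and exactly by \cite{FHL}; see also \cite{FSW21} and \cite{KW26}. Those proofs work inside a large host graph, whose vertices serve as latent variables. A distribution in $\D_n$ need not have a host graph, or even an extension to $n+1$ nodes, so our main task is to construct the latent variables. Theorem~\ref{thm:main} shows that the asymptotic value of the inducibility, and the shape of the extremal model, already follow from exchangeability and independence on $n$ nodes.

Dissociated random graphs are called $1$-independent in percolation theory, where other extremal questions about them have been studied \citep{DFH20}. Our hypothesis on $G$ is a sampling variant of the local self-ordering of \cite{GW22}, and decoding by plurality vote is a standard device in property testing. The distribution used in Theorem~\ref{thm:matching} is an instance of the measure of \cite{She85}.

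Section~\ref{sec:model} describes the model and Section~\ref{sec:loc} the graphs to which our results apply. Section~\ref{sec:mle} contains the representation theorem, and Section~\ref{sec:ext} treats extendability.

\medskip
\noindent{\bf Notation.} Let $n\ge3$ and let $\mathcal L_n$ be the set of simple graphs on $[n]=\{1,\dots,n\}$. For $G\in\mathcal L_n$ we write $G_{ij}$ for its adjacency indicators, $e(G)$ for its number of edges, $[G]\subseteq\mathcal L_n$ for its isomorphism class and $G[S]$ for the subgraph induced by $S$. For distinct nodes $v_1,\dots,v_m$, the graph $G[v_1,\dots,v_m]$ on $[m]$ has indicators $G_{v_iv_j}$. A \emph{module} is a set of nodes such that each outside node is adjacent to all of them or to none. A graph is \emph{prime} if it has no module of size between $2$ and $n-1$. Prime graphs are connected and not complete. We write $t_{\rm hom}(F,G)$ for the fraction of maps from the nodes of $F$ to $[n]$ that send edges of $F$ to edges of $G$, and $(n)_b=n!/(n-b)!$. Logarithms are natural.

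\section{Dissociated distributions and their likelihood}\label{sec:model}

Let $\mathcal E_n$ be the set of exchangeable distributions on $\mathcal L_n$, that is, those which are constant on isomorphism classes. If $X$ has distribution $p$, the M\"obius parameters of $p$ are the numbers $z(F)=\Prob(F\subseteq X)$, where $F$ ranges over sets of edges.

\begin{definition}
A distribution $p\in\mathcal E_n$ is {\bf dissociated} if
\begin{equation}\label{eq:diss}
z(F_1\cup F_2)=z(F_1)z(F_2)\quad\text{for all non-empty node-disjoint }F_1,F_2 .
\end{equation}
The compact set of such distributions is denoted by $\D_n$. A distribution in $\mathcal E_n$ is {\bf extendable} if it is the marginal of an infinite exchangeable random graph.
\end{definition}

By M\"obius inversion, \eqref{eq:diss} holds if and only if pairwise disjoint node sets induce mutually independent subgraphs.

A graphon is a symmetric measurable function $W\colon[0,1]^2\to[0,1]$. It defines $p_W\in\D_n$: draw independent uniform variables $\xi_1,\dots,\xi_n$ and then join each pair $i,j$ independently with probability $W(\xi_i,\xi_j)$. The extendable distributions are the mixtures of the $p_W$, and the set of all $p_W$ is compact \citep{DJ08,Lov12}. For an observed graph $G\in\mathcal L_n$, put
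\[
L_{\D}(G)=\max_{p\in\D_n}p(G),\qquad L_\infty(G)=\max_{p\text{ extendable}}p(G)=\max_Wp_W(G).
\]
By an MLE we mean a distribution attaining the first maximum. The inducibility of $G$ is $|[G]|\,L_\infty(G)$. The maximum of $p(G)$ over $\mathcal E_n$ is $1/|[G]|$, attained by the uniform distribution $p_{[G]}$ on $[G]$.

\begin{example}[Iterated blow-up; \citealp{PG75}]\label{ex:iter}
Give each node an infinite word of independent uniform letters from $[n]$. Join two nodes if, at the first position where their words differ, the two letters are adjacent in $G$. The resulting distribution $p^*$ is dissociated and extendable. Considering the cases where the first letters are $1,\dots,n$ in order, or are all equal, we get $p^*(G)\ge n^{-n}+n^{1-n}p^*(G)$. Hence
\begin{equation}\label{eq:chain}
n^{-n}<\frac1{n^n-n}\le p^*(G)\le L_\infty(G)\le L_{\D}(G)\le\frac1{|[G]|}.
\end{equation}
If $G$ has no non-trivial automorphism, the two ends differ by a factor $n^n/n!=e^{n-o(n)}$.
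\end{example}

The following terminology refers to the fixed graph $G$. Given $A\subseteq[n]$ and a map $\ell$ from $A$ to $[n]$, we say that a graph $X$ {\bf follows} $\ell$ on $A$ if
\[
X_{ij}=G_{\ell(i)\ell(j)}\quad\text{for all }i,j\in A\text{ with }\ell(i)\ne\ell(j).
\]
Let $X$ have distribution $p\in\D_n$ with $p(G)>0$, and define
\begin{equation}\label{eq:g}
\alpha(S)=\Prob(X[S]=G[S]),\qquad g(b)=b\log n+\binom nb^{-1}\sum_{|S|=b}\log\alpha(S).
\end{equation}
Thus $g(0)=0$ and $g(n)=\log(n^np(G))$. If $\ell$ is injective on $B$, then by exchangeability $X$ follows $\ell$ on $B$ with probability $\alpha(\ell(B))$.

\begin{lemma}\label{lem:sub}
If $b+b'\le n$, then $g(b+b')\le g(b)+g(b')$.
\end{lemma}
\begin{proof}
For disjoint $S$ and $S'$, dissociatedness gives $\alpha(S\cup S')\le\alpha(S)\alpha(S')$. Take logarithms and average over disjoint pairs of sizes $b$ and $b'$.
\end{proof}

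\section{Locatable graphs}\label{sec:loc}

\begin{definition}
Let $1\le s<n$. A graph $G\in\mathcal L_n$ is {\bf $s$-locatable} if there is a function $\varphi$ from graphs on $[s+1]$ to $[n]$ such that, for every node $v$,
\[
\varphi(G[v,u_1,\dots,u_s])=v
\]
for at least $3/4$ of the tuples of distinct nodes $u_1,\dots,u_s\ne v$.
\end{definition}

A locatable graph has no non-trivial automorphism, since nodes in one orbit produce the same distribution of values of $\varphi$.

Call $S\subseteq[n]$ \emph{rigid} if the inclusion is the only injection $S\to[n]$ that preserves adjacency and non-adjacency in $G$. The next lemma is a routine first moment calculation.

\begin{lemma}\label{lem:random}
Let $G$ have independent edges, with probabilities in $[\rho,1-\rho]$, and suppose that $s=\lceil24\rho^{-1}\log n\rceil+1<n$. With probability at least $1-3/n$, the following hold: for every $b>s$, all but a fraction $n^{-2}$ of the $b$-subsets of $[n]$ are rigid; $G$ is $s$-locatable; and $G$ is prime.
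\end{lemma}
\begin{proof}
Fix $S$ with $|S|=b>s$. At most $n^{2d}$ injections $\psi\colon S\to[n]$ move exactly $d\ge1$ nodes. At least $d(b-1)/2$ pairs in $S$ contain a moved node, and at most $d/2$ of them are fixed as sets. The conditions $G_e=G_{\psi(e)}$ for the moved pairs $e$ form paths and cycles. After dropping one condition from each cycle, at least $d(b-2)/4$ remain. Revealing the edges along the paths shows that these all hold with probability at most $(1-\rho)^{d(b-2)/4}\le n^{-6d}$. So $S$ fails to be rigid with probability at most $2n^{-4}$. By Markov's inequality and a union bound over $b$, the first assertion fails with probability at most $2/n$.

The first assertion implies the second. Let $\varphi(H)$ be the image of node $1$ under some embedding of $H$ as an induced subgraph of $G$, and arbitrary if there is none. This gives the right answer on rigid sets, and at most a fraction $1/(n(s+1))$ of the $(s+1)$-sets containing a given node are not rigid.

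Finally, a set of size $a\in[2,n-1]$ is a module with probability at most $(1-\rho)^{(a-1)(n-a)}\le n^{-6\min(a,n-a)}$. The sum over all such sets is less than $1/n$.
\end{proof}

These two lemmas already give a rough bound. It shows that $L_{\D}/L_\infty$ is subexponential for random graphs as soon as $n\rho/\log n\to\infty$.

\begin{corollary}\label{cor:rough}
In the setting of Lemma~\ref{lem:random}, $L_{\D}(G)\le e^{2s+3}n^{-n}$ with probability at least $1-3/n$.
\end{corollary}
\begin{proof}
Let $p$ be an MLE and $s<b\le n$. Distinct injections $\ell\colon[b]\to[n]$ with rigid images give distinct graphs $G[\ell(1),\dots,\ell(b)]$, so $b!\sum_{S\text{ rigid},\,|S|=b}\alpha(S)\le1$. Use $\log y\le y-1$ on rigid sets and $\alpha\le1$ on the others. This shows that the average of $\log((n)_b\alpha(S))$ is at most $n^{-2}(1+b\log n)$. Since $\log(n^b/(n)_b)\le b^2/n$, we get $g(b)\le b^2/n+n^{-2}(1+b\log n)$. Now write $n$ as a sum of integers in $[s+1,2s+2]$ and apply Lemma~\ref{lem:sub}.
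\end{proof}

\subsubsection*{Votes and labels}

From here to the end of Section~\ref{sec:typical}, unless stated otherwise, $G$ is $s$-locatable by a fixed function $\varphi$, and
\begin{equation}\label{eq:standing}
s\le\frac{\sqrt n}{K\log n},
\end{equation}
where $K$ is a sufficiently large absolute constant. In particular $n$ is large. We put $t=\lfloor\sqrt n/(2000s)\rfloor$. A quantity is {\bf negligible} if it is at most $e^{-c\sqrt n/s}$ for an absolute constant $c>0$, and $\varepsilon$ denotes a negligible quantity that may change from line to line. For large $K$, negligibility is preserved by square roots and by multiplication by fixed powers of $n$. We use these operations a bounded number of times.

The function $\varphi$ can be applied to any graph $H\in\mathcal L_n$. For $i\in B\subseteq[n]$ with $|B|>s$, define the \emph{vote} $\theta^H_B(i,v)$ as the fraction of tuples of distinct $j_1,\dots,j_s\in B\setminus\{i\}$ with $\varphi(H[i,j_1,\dots,j_s])=v$. It depends only on $H[B]$.

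For a random graph $X$, let $\lambda_B(i)$ be the smallest $v$ maximizing $\theta_B^X(i,v)$. We call $\lambda(i)=\lambda_{[n]}(i)$ the \emph{label} of $i$. Permuting the nodes of $X$ permutes their labels accordingly. We say that
\begin{itemize}
\item an integer $b$ is \emph{admissible} if $\sqrt n/40\le b\le\sqrt n$;
\item a set $S$ is \emph{representative} if $\theta^G_S(v,v)\ge5/8$ for all $v\in S$;
\item a set $B$ is \emph{misleading} if $\theta_B^X(i,v)\ge5/8$ for some $i\in B$ and some $v\ne\lambda(i)$.
\end{itemize}
If $\ell$ is injective on $B$ and has a representative image, then
\begin{equation}\label{eq:vote}
X\text{ follows }\ell\text{ on }B\quad\Longrightarrow\quad\theta^X_B(i,\ell(i))\ge5/8\text{ for all }i\in B .
\end{equation}
In particular, $X$ follows at most one such map on $B$.

We use the following inequality of \citet[Section 5]{Hoe63}. Let $h_J\in[0,1]$ be random variables with common mean $\mu$, indexed by the $s$-tuples $J$ of distinct elements of an $m$-set. Suppose that variables indexed by pairwise disjoint tuples are mutually independent. Then their average $\bar h$ satisfies
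\begin{equation}\label{eq:hoef}
\max\{\Prob(\bar h\ge\mu+\delta),\ \Prob(\bar h\le\mu-\delta)\}\le\exp(-2\lfloor m/s\rfloor\delta^2).
\end{equation}

\begin{lemma}\label{lem:votes}
Let $b$ be admissible.
\begin{enumerate}
\item A uniformly random $b$-subset of $[n]$ is representative with probability at least $1-e^{-t}$.
\item If $X$ is exchangeable, a fixed $b$-set is misleading with probability at most $e^{-t}$.
\item Let $|A|\ge\sqrt n/40$, let $U\colon A\to[n]$ be uniformly random, and let $X$ be any random graph on the same probability space. The probability that $X$ follows $U$ on $A$ while $\theta^X_A(i,U(i))<5/8$ for some $i\in A$ is negligible.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $H,i,v$ and put $\mu=\theta^H_{[n]}(i,v)$. Extend the indicator of $\varphi(H[i,j_1,\dots,j_s])=v$ by the value $\mu$ to tuples with repetitions. Apply \eqref{eq:hoef} to $b-1$ independent uniform draws from $[n]\setminus\{i\}$. The draws are distinct with probability at least $1/2$. Hence, for a uniformly random $b$-set $B$ containing $i$,
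\[
\Prob\big(|\theta^H_B(i,v)-\mu|\ge1/8\big)\le4\exp(-\lfloor(b-1)/s\rfloor/32)\le n^{-2}e^{-t}.
\]
For part 1, take $H=G$ and $v=i$, so that $\mu\ge3/4$, and sum over $i$. For part 2, exchangeability lets us replace the fixed set by a uniformly random one independent of $X$. Condition on $X$, note that $\mu\le1/2$ when $v\ne\lambda(i)$, and sum over $i$ and $v$.

For part 3, suppose that $X$ follows $U$ on $A$. Then $\theta^X_A(i,U(i))$ is at least the fraction of tuples for which $U(i),U(j_1),\dots,U(j_s)$ are distinct and $\varphi(G[U(i),U(j_1),\dots,U(j_s)])=U(i)$. This fraction depends only on $U$. Given $U(i)$, its mean is at least $\frac34(1-(s+1)^2/n)\ge11/16$. Apply \eqref{eq:hoef} with $\delta=1/16$ and sum over $i$.
\end{proof}

\section{A representation theorem for the maximum likelihood estimate}\label{sec:mle}

\subsection{An inequality on subsets of the nodes}

The proof of Corollary~\ref{cor:rough} is wasteful because it counts only injective maps $\ell$. However, independent blocks that each look like a part of $G$ must sometimes look like overlapping parts. By exchangeability, such repetitions must then occur inside a block as well. The next lemma makes this precise, by cutting a non-injective map at random into injective pieces. Put $M_0=\lfloor t\sqrt n/3\rfloor$, so that $\sqrt n\le M_0\le n/2$.

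\begin{lemma}\label{lem:key}
Let $X$ have distribution $p\in\D_n$ with $p(G)>0$, and let $A\subseteq[n]$ have size $M\in[M_0,2M_0]$. Let $\gamma_A$ be the probability that $X$ does not follow $\lambda$ on $A$. Let $d_A$ be the total variation distance between the law of the restriction $\lambda|_A$ and the uniform distribution on $[n]^A$. Then
\[
g(M)+\frac{\gamma_A}{n}+\frac{d_A^2}{2}\le\varepsilon .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: a random map and a random coloring.} Let $\Lambda$ be the set of maps $\ell\colon A\to[n]$ that take each value at most $t$ times and have at most $t^2$ collisions. Here a collision is an unordered pair of distinct nodes with equal values.

A uniformly random map takes some value more than $t$ times with probability at most $n\binom Mt n^{-t}\le n/t!\le ne^{-t}$. Order $A$, and let $\zeta_i$ be the minimum of $t$ and the number of earlier nodes having the same value as the $i$th node. Given the earlier values, $\zeta_i$ has mean at most $(i-1)/n$. Since $e^y\le1+2y$ on $[0,1]$, the mean of $\exp(\sum_i\zeta_i/t)$ is at most $\exp(M^2/(nt))\le e^{4t/9}$. By Markov's inequality,
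\begin{equation}\label{eq:Lambda}
|\Lambda|\,n^{-M}\ge1-ne^{-t}-e^{-t/2}\ge1-\varepsilon .
\end{equation}

Let $k=4t$. Independently of $X$, draw $\ell$ uniformly from $\Lambda$. Then draw $\pi\colon A\to[k]$ uniformly among the colorings that are injective on every fiber of $\ell$. We write $\mathbf P$ and $\mathbf E$ for this auxiliary randomness, and keep $\Prob$ for $X$. The map $\ell$ is injective on each block $B_j=\pi^{-1}(j)$. The construction has three further properties.
\begin{enumerate}
\item[(a)] Given $\pi$, each $\ell(B_j)$ is a uniformly random set of its size. Indeed, the law of $(\ell,\pi)$ is invariant under permutations of the values of $\ell$.
\item[(b)] Given $\ell$, two nodes in different fibers receive the same color with probability $1/k$.
\item[(c)] Given $\ell$, each coloring has probability at most $e^{t/2}k^{-M}$. Indeed, if the fibers have sizes $n_v\le t$, the fraction of allowed colorings is $\prod_v\prod_{a<n_v}(1-a/k)\ge\exp(-2t^2/k)=e^{-t/2}$.
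\end{enumerate}

Let $R$ be the event that all blocks have admissible sizes and representative images. Under a uniformly random coloring, a block has binomial size with mean in $[\sqrt n/13,\sqrt n/6]$. By Chernoff's bounds, this size is inadmissible with probability at most $2e^{-\sqrt n/60}\le e^{-t}$. So (c), (a) and Lemma~\ref{lem:votes}(1) give
\begin{equation}\label{eq:R}
\mathbf P(R^c)\le ke^{-t/2}+ke^{-t}\le\varepsilon .
\end{equation}

\emph{Step 2: using dissociatedness.} Let $E_{\ell,\pi}$ be the event that $X$ follows $\ell$ on every block, and let $Y=n^M\Prob(E_{\ell,\pi})$. The blocks are disjoint, so $Y=\prod_jn^{|B_j|}\alpha(\ell(B_j))$. By (a) and Lemma~\ref{lem:sub},
\begin{equation}\label{eq:logY}
\mathbf E\log Y=\mathbf E\sum_jg(|B_j|)\ge g(M).
\end{equation}

\emph{Step 3: comparison with the labels.} For every $\ell\in[n]^A$ put
\[
q(\ell)=\Prob(\lambda|_A=\ell)-\frac1k\,\Prob(\lambda|_A=\ell,\ X\text{ does not follow }\ell\text{ on }A).
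\]
Then $q\ge0$ and $\sum_\ell q(\ell)=1-\gamma_A/k$. For $\ell\in\Lambda$ put
\[
Q(\ell)=\mathbf E\big[1_R\,\Prob(E_{\ell,\pi})\,\big|\,\ell\big],\qquad
r(\ell)=\mathbf E\big[1_R\,\Prob(E_{\ell,\pi},\ \lambda|_A\ne\ell)\,\big|\,\ell\big].
\]
If $X$ does not follow $\ell$ on $A$, fix a pair of nodes witnessing this. By (b), the pair lies in one block with probability $1/k$, and then $E_{\ell,\pi}$ fails. Therefore
\begin{equation}\label{eq:Qqr}
Q(\ell)\le q(\ell)+r(\ell).
\end{equation}
Now fix $\pi$ and consider the maps $\ell\in\Lambda$ for which $\pi$ is allowed and $R$ holds. By \eqref{eq:vote}, the events $E_{\ell,\pi}\cap\{\lambda|_A\ne\ell\}$ are pairwise disjoint, and each implies that some block is misleading. By Lemma~\ref{lem:votes}(2), their probabilities sum to at most $ke^{-t}$. Summing over $\pi$ and using (c), we obtain
\begin{equation}\label{eq:r}
\sum_{\ell\in\Lambda}r(\ell)\le ke^{-t/2}\le\varepsilon .
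\end{equation}

\emph{Step 4: conclusion.} We have $\log Y\le2(\sqrt Y-1)$, which we use on $R$, and $\log Y\le n^2$, which we use on $R^c$. By \eqref{eq:logY}, \eqref{eq:R} and Jensen's inequality,
\[
g(M)\le2\,\mathbf E[1_R\sqrt Y]-2+\varepsilon\le\frac{2n^M}{|\Lambda|}\sum_{\ell\in\Lambda}\sqrt{n^{-M}Q(\ell)}-2+\varepsilon .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:r}, $\sum_\ell\sqrt{n^{-M}r(\ell)}\le\varepsilon$ and $\sum_\ell\sqrt{n^{-M}q(\ell)}\le1$. Thus \eqref{eq:Qqr} and \eqref{eq:Lambda} give
\[
g(M)\le2\sum_{\ell\in[n]^A}\sqrt{n^{-M}q(\ell)}-2+\varepsilon=-\frac{\gamma_A}k-\Delta+\varepsilon,
\qquad\Delta=\sum_{\ell\in[n]^A}\big(\sqrt{q(\ell)}-n^{-M/2}\big)^2 .
\]
By Cauchy--Schwarz again, $\sum_\ell|q(\ell)-n^{-M}|\le2\sqrt\Delta$. So $d_A\le\sqrt\Delta+\gamma_A/(2k)$, whence $d_A^2/2\le\Delta+\gamma_A/(2k)$. The lemma follows because $2k\le n$.
\end{proof}

\subsection{From subsets to the whole graph}

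\begin{theorem}[{\bf Representation of the dissociated MLE}]\label{thm:main}
There are absolute constants $K,c>0$ such that the following holds for every $s$-locatable $G\in\mathcal L_n$ with $s\le\sqrt n/(K\log n)$.
\begin{enumerate}
\item The maximal likelihood satisfies
\[
n^{-n}<L_{\D}(G)\le\big(1+e^{-c\sqrt n/s}\big)\,n^{-n}.
\]
\item Let $p\in\D_n$ satisfy $p(G)\ge n^{-n}$, as every MLE does. Then a graph $X$ with distribution $p$ can be coupled with independent uniform variables $U_1,\dots,U_n\in[n]$ so that, with probability at least $1-e^{-c\sqrt n/s}$,
\begin{equation}\label{eq:rep}
X_{ij}=G_{U_iU_j}\quad\text{for all }i,j\in[n]\text{ with }U_i\ne U_j .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Partition $[n]$ into sets $A_1,\dots,A_m$ with sizes in $[M_0,2M_0]$. For $p\in\D_n$ with $p(G)>0$, Lemmas~\ref{lem:sub} and~\ref{lem:key} give
\[
\log(n^np(G))+\sum_{a=1}^m\Big(\frac{\gamma_{A_a}}n+\frac{d_{A_a}^2}2\Big)\le\varepsilon .
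\]
Together with \eqref{eq:chain}, this proves part 1.

If $p(G)\ge n^{-n}$, the same inequality shows that every $\gamma_{A_a}$ and every $d_{A_a}$ is negligible. By exchangeability, the probability that $\lambda(i)\ne\lambda(j)$ and $X_{ij}\ne G_{\lambda(i)\lambda(j)}$ is the same for all pairs $i\ne j$, so it is at most $\gamma_{A_1}$. Hence $X$ follows $\lambda$ on all of $[n]$, except with negligible probability.

It remains to show that $\lambda$ is nearly uniform on $[n]^n$. Couple $\lambda|_{A_a}$ with a uniformly random map, so that they differ with probability $d_{A_a}$. By Lemma~\ref{lem:votes}(3), except with negligible probability, $\theta^X_{A_a}(i,\lambda(i))\ge5/8$ for all $i\in A_a$. In that case $\lambda|_{A_a}$ equals the locally computed map $\lambda_{A_a}$. The maps $\lambda_{A_1},\dots,\lambda_{A_m}$ are functions of $X[A_1],\dots,X[A_m]$, so they are independent. Each is within negligible total variation distance of uniform. The same is therefore true of their concatenation, and hence of $\lambda$. A maximal coupling of $\lambda$ with $(U_1,\dots,U_n)$ proves part 2.
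\end{proof}

\noindent{\bf Remark.} Equation \eqref{eq:rep} describes the vertex bootstrap, whose published versions differ in how they treat the pairs with $U_i=U_j$. These pairs must be excluded from part 2. Indeed, joining them independently with any fixed probability gives a distribution in $\D_n$ with $p(G)\ge n^{-n}$.

\begin{corollary}\label{cor:stat}
Let $G$ be drawn from any mixture of distributions with independent edges whose probabilities lie in $[\rho,1-\rho]$. Suppose that $\rho\ge K'n^{-1/2}\log^2n$, for a large absolute constant $K'$. With probability at least $1-3/n$, the M\"obius parameters $\hat z$ of every MLE satisfy
\begin{equation}\label{eq:zhat}
|\hat z(F)-t_{\rm hom}(F,G)|\le\frac{e(F)+1}n\quad\text{for all }F,
\end{equation}
and the likelihood ratio statistic for $\D_n$ within $\mathcal E_n$ is
\begin{equation}\label{eq:lr}
2\log\frac{\max_{p\in\mathcal E_n}p(G)}{L_{\D}(G)}=2n-\log(2\pi n)+O(1/n).
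\end{equation}
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:random}, with the stated probability Theorem~\ref{thm:main} applies and its error terms are at most $1/n$. Suppose that \eqref{eq:rep} holds and that no edge $ij$ of $F$ has $U_i=U_j$. Then $F\subseteq X$ exactly when $i\mapsto U_i$ is a homomorphism from $F$ to $G$. This gives \eqref{eq:zhat}. Since $|[G]|=n!$, Stirling's formula gives \eqref{eq:lr}.
\end{proof}

If $G$ has distribution $p_W$ and $F$ is fixed, then $t_{\rm hom}(F,G)$ is within $O_P(n^{-1/2})$ of the true M\"obius parameter \citep[Chapter 10]{Lov12}. Thus $\hat z(F)$ is $\sqrt n$-consistent for every graphon bounded away from $0$ and $1$, whichever MLE is chosen. On the other hand, \eqref{eq:lr} holds equally for a non-trivial mixture of such graphons, which for large $n$ is not dissociated. Up to $O(1/n)$, the likelihood ratio statistic therefore takes the same value under the null hypothesis and under these alternatives.

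\section{Extendability of the maximum likelihood estimate}\label{sec:ext}

\subsection{Typical graphs}\label{sec:typical}

By Theorem~\ref{thm:main}, the ratio $L_{\D}(G)/L_\infty(G)$ is very close to $1$. To show that it is not equal to $1$, we need the exact value of $L_\infty(G)$. For uniformly random $G$ this value is due to \cite{FHL}. We derive it under our hypotheses from Theorem~\ref{thm:main}, using the strategy of that work and of \cite{FSW21}: errors in an approximate blow-up destroy more copies of $G$ than they create.

\begin{lemma}\label{lem:ind}
If $G$ is prime and $s$-locatable, and \eqref{eq:standing} holds, then $L_\infty(G)=p^*(G)=1/(n^n-n)$.
\end{lemma}
\begin{proof}
Let $W$ attain $L_\infty(G)$, and let $X$ be sampled from $W$ with latent variables $\xi_i$. For $x\in[0,1]$, let $\omega(x)$ be the smallest $v$ maximizing
\[
\theta(x,v)=\Prob\big(\varphi(X[1,\dots,s+1])=v\mid\xi_1=x\big).
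\]
Write $\omega_i=\omega(\xi_i)$, and let $\boldsymbol\omega$ be the map $i\mapsto\omega_i$. Applying \eqref{eq:hoef} conditionally on $\xi_i$ gives, for $|B|\ge\sqrt n/40$,
\begin{equation}\label{eq:omega}
\Prob\big(\theta^X_B(i,v)\ge5/8\text{ for some }i\in B\text{ and }v\ne\omega_i\big)\le e^{-t}.
\end{equation}
Enlarge the probability space to include the variables $U_i$ of Theorem~\ref{thm:main}. By Lemma~\ref{lem:votes}(3) and \eqref{eq:omega} with $A=B=[n]$, we have $\omega_i=U_i$ for all $i$, except with negligible probability.

This has two consequences. First, $\mu_v=\Prob(\omega_1=v)$ satisfies $|n\mu_v-1|\le\varepsilon$. So $\mu_T=\prod_{v\in T}\mu_v$ lies between $n^{-|T|}/2$ and $2n^{-|T|}$ for every $T\subseteq[n]$. Second, call a pair $ij$ \emph{wrong} if $\omega_i\ne\omega_j$ and $X_{ij}\ne G_{\omega_i\omega_j}$. Then the probability $\gamma$ that a given pair is wrong is negligible.

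We next prove two estimates. Fix $u\ne v$ and let $S=[n]\setminus\{u,v\}$.

\emph{First estimate.} Put $\beta(T)=\Prob(X[T]=G[T],\ \boldsymbol\omega|_T\ne\id)$. We claim that
\begin{equation}\label{eq:first}
\beta(S)\le\varepsilon\mu_S .
\end{equation}
For admissible $b$, exchangeability, \eqref{eq:vote} and \eqref{eq:omega} give $b!\sum_T\beta(T)\le e^{-t}$, where the sum is over representative $b$-sets. Let $\chi(T)=n^{|T|}\beta(T)$ if $T$ is representative, and $\chi(T)=1$ otherwise. Since $(n)_b\ge n^b/2$, Lemma~\ref{lem:votes}(1) shows that $\chi$ has average at most $3e^{-t}$ over all $b$-sets. Its average over the $b$-subsets of $S$ is then at most $6e^{-t}$.

Averaging over partitions of $S$ into blocks of prescribed admissible sizes, we find one with $\sum_T\chi(T)\le6ne^{-t}<1$. All its blocks are representative. By independence of the blocks,
\[
\beta(S)\le\prod_T(\mu_T+\beta(T))-\prod_T\mu_T\le\mu_S\big(\exp(12ne^{-t})-1\big),
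\]
which proves \eqref{eq:first}.

\emph{Second estimate.} We claim that, if $\omega(x)\ne u$, then
\begin{equation}\label{eq:second}
\Prob\big(\boldsymbol\omega|_S=\id,\ X_{uw}=G_{uw}\text{ for all }w\in S\mid\xi_u=x\big)\le\mu_Se^{-n/(16s)} .
\end{equation}
The left side equals $\mu_S\prod_{w\in S}(1-f_w)$, where $f_w=\Prob(X_{12}\ne G_{uw}\mid\xi_1=x,\ \omega_2=w)$. Consider the event that $\omega_2,\dots,\omega_{s+1}$ are distinct elements of $S$, that $\varphi(G[u,\omega_2,\dots,\omega_{s+1}])=u$, and that no pair among $2,\dots,s+1$ is wrong. It is independent of $\xi_1$ and has probability at least $3/4-(s+2)^2/n-\varepsilon\ge5/8$. On this event, $\varphi(X[1,\dots,s+1])=u$ unless $X_{1j}\ne G_{u\omega_j}$ for some $j\in\{2,\dots,s+1\}$. Therefore
\[
\frac12\ge\theta(x,u)\ge\frac58-s\sum_{w\in S}\mu_wf_w .
\]
As $\mu_w\le2/n$, we get $\sum_wf_w\ge n/(16s)$, which proves \eqref{eq:second}.

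We now split the event $X=G$ into three cases.
\begin{enumerate}
\item[(i)] $\boldsymbol\omega=\id$. Let $\gamma_{uv}$ be the probability that a pair is wrong given that its values of $\omega$ are $u$ and $v$. Since $\gamma=\sum_{u\ne v}\mu_u\mu_v\gamma_{uv}$, some $\gamma_{uv}$ is at least $\gamma$. In the present case the pair $uv$ is not wrong, so the case has probability at most $(1-\gamma)\mu_{[n]}$.

\item[(ii)] $\boldsymbol\omega\ne\id$ and some pair is wrong. Fix a pair $uv$. It is wrong with probability $\gamma$; condition on $\xi_u,\xi_v$ and $X_{uv}$. Either $\boldsymbol\omega|_S\ne\id$, and \eqref{eq:first} applies. Or else $\boldsymbol\omega|_S=\id$ and $\boldsymbol\omega$ moves $u$ or $v$, and \eqref{eq:second} applies to the moved node. Summing over pairs and using $\mu_S\le4n^2\mu_{[n]}$, we see that the case has probability at most $\varepsilon\gamma\mu_{[n]}\le\gamma\mu_{[n]}$.

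\item[(iii)] $\boldsymbol\omega\ne\id$ and no pair is wrong. Then the fibers of $\boldsymbol\omega$ are modules of $G$, so $\boldsymbol\omega$ is constant or bijective. A bijection would be a non-trivial automorphism, so $\boldsymbol\omega$ is constant. Given its constant value, $X$ is again a sample from a graphon. The case has probability at most $L_\infty(G)\sum_v\mu_v^n$.
\end{enumerate}
Adding the three bounds gives $L_\infty(G)(1-\sum_v\mu_v^n)\le\mu_{[n]}$. By the inequality of arithmetic and geometric means,
\[
1-\sum_v\mu_v^n=\sum_{\ell\in[n]^n\text{ non-constant}}\ \prod_i\mu_{\ell(i)}\ge(n^n-n)\mu_{[n]} .
\]
So $L_\infty(G)\le1/(n^n-n)$, and \eqref{eq:chain} completes the proof.
\end{proof}

\begin{theorem}[{\bf Non-extendability}]\label{thm:nonext}
If $G$ is prime and $s$-locatable, and \eqref{eq:standing} holds, then $L_{\D}(G)>L_\infty(G)$. Consequently, no MLE is extendable. In the setting of Corollary~\ref{cor:stat} this happens with probability at least $1-3/n$; in particular, it happens for almost all graphs.
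\end{theorem}
\begin{proof}
By Lemma~\ref{lem:ind}, it suffices to improve on $p^*$ within $\D_n$. For a partition $\sigma$ of $[n]$ into $|\sigma|$ blocks, let $G^\sigma$ be obtained from $G$ by deleting all edges between different blocks. Let $c_\sigma=(-1)^{|\sigma|-1}(|\sigma|-1)!$, the coefficient in the formula for cumulants in terms of moments. These are values of the M\"obius function of the partition lattice. So their sum over all $\sigma$ coarser than or equal to a given partition is zero, unless that partition has a single block.

Consider the signed measure $\sum_\sigma c_\sigma\delta_{G^\sigma}$. We have $F\subseteq G^\sigma$ exactly when $F\subseteq G$ and every component of the graph $([n],F)$ lies in a block of $\sigma$. Hence the M\"obius parameter of this measure at $F$ vanishes unless $([n],F)$ is connected. The same is true of its average over node permutations,
\[
\nu=\sum_\sigma c_\sigma\,p_{[G^\sigma]} .
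\]
In particular $\nu$ has total mass zero. None of the three edge sets in an equation \eqref{eq:diss} is connected and spanning. Therefore $p^*+\delta\nu$ satisfies all these equations, for every real $\delta$.

Next, $p^*(G^\sigma)>0$ for every $\sigma$. To see this, choose distinct non-adjacent nodes $u,v$ of $G$. Suppose that the word of each node $i$ in the $j$th block begins with $j-1$ copies of $v$, followed by $u$ and then by $i$. This has positive probability, and it produces the graph $G^\sigma$.

It follows that $p^*+\delta\nu\in\D_n$ for small $\delta>0$. Since $G$ is connected and $G^\sigma$ is disconnected when $|\sigma|>1$, we have $\nu(G)=1/|[G]|>0$. Thus $L_{\D}(G)>p^*(G)$. The last assertion follows from Lemma~\ref{lem:random}.
\end{proof}

\begin{example}
Some hypothesis on $G$ is needed, even if the empty and complete graphs are excluded. Let $G$ be the star on four nodes. Each of its four labeled copies contains exactly one of the edges $12$ and $34$. So every $p\in\D_4$ satisfies $4p(G)\le\Prob(X_{12}\ne X_{34})\le1/2$. The balanced complete bipartite graphon attains $p(G)=1/8$. It is therefore an extendable MLE, in addition to the estimate tabulated by \cite{LRS19}.
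\end{example}

\noindent{\bf Remark.} For every $G\in\mathcal L_n$, every MLE gives probability zero to some graph, as \cite{LRS19} observed for $n=4$. Otherwise one could add a small positive multiple of the signed measure $H\mapsto(-1)^{e(H)-e(G)}$. This increases the likelihood and changes only the M\"obius parameter of the complete graph.

\subsection{Matchings}

We now drop the assumption that $G$ is locatable. The two likelihoods can then be far apart.

\begin{theorem}\label{thm:matching}
Let $G\in\mathcal L_n$ consist of $j$ disjoint edges and $n-2j$ isolated nodes, where $1\le j\le n/8$. Then
\[
|[G]|\,L_{\D}(G)\ge\frac1{7\sqrt j}\qquad\text{and}\qquad|[G]|\,L_\infty(G)\le e\sqrt n\,e^{-j^2/(2n)} .
\]
In particular, $L_{\D}(G)/L_\infty(G)\ge e^{j^2/(2n)}/(7n)$.
\end{theorem}
\begin{proof}
For the first bound we use the construction of \cite{She85}. Let $\eta=j/\binom n2\le1/(4(n-1))$. Put $z(F)=\eta^{e(F)}$ if $F$ is a matching, and $z(F)=0$ otherwise. These parameters are invariant under node permutations and satisfy \eqref{eq:diss}. By M\"obius inversion, they define a signed measure of total mass one supported on matchings. A matching with $i$ edges receives mass $\eta^ih_{n-2i}$, where $h_m$ is the sum of $(-\eta)^{e(F)}$ over all matchings $F$ on $[m]$. We have
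\[
h_0=h_1=1,\qquad h_{m+1}=h_m-m\eta h_{m-1}.
\]
Since $m\eta\le1/4$ for $m<n$, induction gives $h_{m+1}\ge h_m/2>0$. So the measure belongs to $\D_n$.

The number $Z$ of edges has mean $j$ and generating function
\[
\mathbb E\,y^Z=\sum_{F\text{ matching}}\big(\eta(y-1)\big)^{e(F)} .
\]
The matching generating polynomial of a graph has only real zeros \citep{HL72}. Hence $Z$ is distributed as a sum of independent Bernoulli variables, and its variance is at most $j$. If such a sum has an integer mean, that mean is a mode \citep{Dar64}. By Chebyshev's inequality, $|Z-j|<2\sqrt j$ with probability at least $3/4$, and this range contains at most $5\sqrt j$ integers. Thus $\Prob(Z=j)\ge1/(7\sqrt j)$, which is the first bound.

For the second bound, fix $N\ge n$. The mass that an extendable distribution gives to $[G]$ is an average of densities of induced copies of $G$ in graphs on $N$ nodes. By \citet[Proposition 1]{BS94}, the number of induced copies of a complete multipartite graph is maximized, among graphs on $N$ nodes, by a complete multipartite graph. Passing to complements, the density of $G$ is maximized by a disjoint union of cliques. Let their relative sizes be $x_1,x_2,\dots$, with sum $1$. Comparing sampling with and without replacement gives
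\[
|[G]|\,L_\infty(G)\le n!\,C+n^2/N,
\]
where $C$ is the coefficient of $a^{n-2j}b^j$ in $\prod_i(1+ax_i+bx_i^2/2)$.

Let $\delta=j/n$ and $\kappa=1+3\delta^2/8$. For $y\ge0$ we have $\delta y^2/2\le3\delta^2y/8+y^3/6$, and therefore
\[
1+y+(1+\delta)y^2/2\le e^{\kappa y}.
\]
Evaluating the product at $a=n/\kappa$ and $b=(1+\delta)a^2$ gives $C\le(e\kappa/n)^n(1+\delta)^{-j}$. Now $n!\le e\sqrt n(n/e)^n$, and $\log(1+\delta)\ge15\delta/16$ because $\delta\le1/8$. So
\[
n!\,C\le e\sqrt n\exp\Big(\frac{3j^2}{8n}-\frac{15j^2}{16n}\Big)\le e\sqrt n\,e^{-j^2/(2n)} .
\]
Letting $N\to\infty$ proves the second bound. The bound on the ratio follows from $e\sqrt{jn}\le n$.
\end{proof}

\section{Conclusions}

Although $\D_n$ has almost the same dimension as $\mathcal E_n$, the two models fit typical data very differently. The exchangeable MLE samples the nodes of the observed graph without replacement. The dissociated MLE essentially samples them with replacement, and gives the observed isomorphism class a probability of only $(1+o(1))\sqrt{2\pi n}\,e^{-n}$. Independent latent variables are not part of the definition of $\D_n$, but maximizing the likelihood produces them. The non-extendability seen on four nodes persists for almost all large graphs, although its effect on the likelihood ratio vanishes. For matchings the effect is exponential.

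Our results leave some questions open. We have not determined how an MLE joins copies of the same node, nor whether it extends to $n+1$ nodes. For edge probabilities between about $(\log n)/n$ and $n^{-1/2}\log^2n$ we have only the rough bound of Corollary~\ref{cor:rough}. Finally, we do not know whether the MLE is consistent for all graphons, including those taking the values $0$ and $1$.

\end{document}
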